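\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\gph}{\operatorname{gph}}

\begin{document}
\title[Sharp H\"older Thresholds for the Value Function]
{Sharp H\"older Thresholds for Directional Subdifferentials of the Value Function in Infinite Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how slowly optimal solutions may converge, under a perturbation of size $t$, before the directional subdifferential estimates of Mao and Ye break down. The programs considered have $C^{2,1}$ data on Banach spaces and a finite-dimensional convex constraint set that reduces locally to a cone $K$ times a polyhedral cone. Let $0<\alpha\le1$. Under metric subregularity and directional $V$-flatness at the reference solution, the rate $o(t^{1/(2+\alpha)})$ guarantees the estimates for all such programs if and only if $K$ has a H\"older error bound of exponent $\alpha$ relative to every polyhedral cone. Under Robinson's constraint qualification, and without flatness, the same rate guarantees directional semismoothness of the value function if and only if both $K$ and its polar have this error bound. The resulting exponents are $1/3$ for nonlinear programs, $2/5$ for one second-order cone constraint, and $2^{n-1}/(2^n+1)$ for one $n\times n$ semidefinite constraint. In each case $o$ cannot be replaced by $O$, even for quadratic data on $\ell^2$.
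\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the parametric program
\begin{equation}\label{eq:P}
\min_{y\in Y}\ f(x,y)\quad\text{s.t.}\quad P(x,y)\in\Lambda ,
\end{equation}
where $X$ and $Y$ are Banach spaces, $\Lambda$ is a closed convex subset of a finite-dimensional space $Z$, and $f:X\times Y\to\R$ and $P:X\times Y\to Z$ are smooth. We write $\Gamma(x)$ for the feasible set, $V(x)$ for the optimal value and $S(x)$ for the set of optimal solutions. A parameter $\bar x$, a solution $\bar y\in S(\bar x)$ and a direction $\bar u\in X$ are fixed throughout.

Directional limiting constructions go back to Ginchev and Mordukhovich \cite{GM} and Gfrerer \cite{Gf13}. The directional subdifferential $\partial V(\bar x;\bar u)$ collects the limits of subgradients of $V$ as $x$ approaches $\bar x$ in the direction $\bar u$. One expects it to be described by those Lagrange multipliers that are complementary to the linearized constraint. Estimates of this kind are known when some optimal solution moves at a Lipschitz rate. In finite dimensions they hold under inner calmness \cite{BGO,BY}. In infinite dimensions they hold when the difference quotients of the solutions converge; see \cite{LWY} and \cite[Theorem~3.11]{MY}. Mao and Ye \cite[Theorem~3.18]{MY} propose to replace this hypothesis by \emph{directional $V$-flatness}. This condition asks for convergent difference quotients only from feasible points that are optimal up to $o(t)$, and it says nothing about the speed of the exact solutions.

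We ask how much of that speed can really be given up. The classical benchmark is the square root. Second-order sufficient conditions produce solutions that move at the rate $O(t^{1/2})$, and the theory of directional derivatives of $V$ due to Gauvin and Janin \cite{GJ} and Bonnans and Shapiro \cite[Chapter~4]{BS} is built on this rate. We show that for the standard cones the true threshold lies strictly between $0$ and $1/2$, and that it is determined by an error bound.

Suppose that $f$ and $P$ are $C^{2,1}$ and that $\Lambda$ reduces locally to a closed convex cone $K$ times a polyhedral cone. Let $0<\alpha\le1$, and consider the hypothesis
\[
\dist\bigl(\bar y,S(\bar x+tu)\bigr)=o\bigl(t^{1/(2+\alpha)}\bigr)\qquad(t\downarrow0,\ u\to\bar u).
\]
Together with metric subregularity and $V$-flatness at $\bar y$, it implies the estimates of Mao and Ye for all such programs exactly when $K$ has a H\"older error bound of exponent $\alpha$ relative to every polyhedral cone (Theorem~\ref{thm:main1}). Together with Robinson's constraint qualification, it implies semismoothness of $V$ in the direction $\bar u$ for all such programs exactly when $K$ and its polar both have this error bound (Theorem~\ref{thm:main2}). Combining these equivalences with error bounds in the tradition of Hoffman \cite{Ho} and Sturm \cite{St}, we obtain the following exponents $\theta$.
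\[
\begin{array}{l|c}
\text{constraint set }\Lambda&\theta\\ \hline
\text{polyhedron}&1/3\\
\text{second-order cone}\times\text{polyhedron}&2/5\\
\mathbb S^n_+\times\text{polyhedron}&2^{n-1}/(2^n+1)
\end{array}
\]
In each row the rate $o(t^\theta)$ suffices for both conclusions, and the rate $O(t^\theta)$ suffices for neither (Corollary~\ref{cor:table}). We know of no earlier result that identifies such a threshold below the square root.

The counterexamples have a scalar parameter, quadratic data on $\ell^2$ and a Lipschitz value function. Those for the estimates satisfy all hypotheses of \cite[Theorem~3.18]{MY}, with a flatness error that decays as fast as we please. That theorem therefore needs an additional assumption, and no strengthening of the rate of flatness can supply it. That polynomials on $\ell^2$ need not behave like semialgebraic functions is known from Kupka's counterexample to Sard's theorem \cite{Ku}. Our construction uses finitely many quadratic constraints on $\ell^2$ to glue a sequence of finite-dimensional programs into one.

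Section~2 fixes the class of programs and collects the error bounds. Section~3 proves the estimates, constructs the counterexamples and derives the thresholds.

\section*{Notation}
On $\R^m$ we use the maximum norm $|\cdot|$ and its dual norm $|\cdot|_1$. The polar of a cone $K$ is $K^\circ$, and all polyhedral sets are convex. The cone of positive semidefinite $n\times n$ matrices is $\mathbb S^n_+$, and $a_+:=\max\{a,0\}$. A mapping is $C^{2,1}$ if its second Fr\'echet derivative is locally Lipschitz. We put $\bar z:=P(\bar x,\bar y)$. Derivatives written without an argument are taken at $(\bar x,\bar y)$. The letter $c$ denotes positive constants that may change from line to line.

\section{Preliminaries}

\subsection{Directional normal cones and subdifferentials}

We follow the definitions of \cite{MY}. Let $T(\bar z;\Lambda)$ and $N(\bar z;\Lambda)$ be the tangent and normal cones of convex analysis. Since $\Lambda$ is convex, the directional limiting normal cone is
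\begin{equation}\label{eq:dirnormal}
N(\bar z;\Lambda;d)=N(\bar z;\Lambda)\cap\{d\}^\perp\qquad\text{for }d\in T(\bar z;\Lambda),
\end{equation}
and it is empty for all other $d$ \cite[Lemma~2.1]{Gf14}.

For $\varepsilon\ge0$, the set $\widehat\partial_\varepsilon V(x)$ consists of all $x^*\in X^*$ with
\[
\liminf_{x'\to x}\frac{V(x')-V(x)-\langle x^*,x'-x\rangle}{\|x'-x\|}\ge-\varepsilon .
\]
We have $x^*\in\partial V(\bar x;\bar u)$ if $x^*$ is the weak$^*$ limit of a sequence
\begin{equation}\label{eq:subgrad}
x_k^*\in\mu_k\,\widehat\partial_{\varepsilon_k}V(x_k),\qquad x_k=\bar x+t_ku_k,
\end{equation}
where $t_k\downarrow0$, $\varepsilon_k\downarrow0$, $u_k\to\bar u$, $V(x_k)\to V(\bar x)$ and $\mu_k\equiv1$. Taking $\mu_k\downarrow0$ instead defines the singular subdifferential $\partial^\infty V(\bar x;\bar u)$.

We call $V$ \emph{semismooth in the direction $\bar u$} if the Hadamard directional derivative
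\[
V'_H(\bar x;\bar u):=\lim_{t\downarrow0,\,u\to\bar u}\frac{V(\bar x+tu)-V(\bar x)}{t}
\]
exists, is finite, and equals $\langle x^*,\bar u\rangle$ for every $x^*\in\partial V(\bar x;\bar u)$. For a Lipschitz function on $\R^n$, this is Mifflin's condition \cite{Mi} for the direction $\bar u$.

\subsection{Cone reducible programs and flatness}

The following class is defined by cone reducibility in the sense of \cite[Section~3.4.4]{BS}.

\begin{definition}\label{def:Kprogram}
Let $K\subset\R^m$ be a closed convex cone. Problem \eqref{eq:P} is a \emph{$K$-program} if $f$ and $P$ are $C^{2,1}$ near $(\bar x,\bar y)$, and there are a polyhedral cone $M\subset\R^l$, a neighborhood $U$ of $\bar z$ and a $C^3$ mapping $\Xi:U\to\R^m\times\R^l$ such that $\Xi(\bar z)=0$, $\nabla\Xi(\bar z)$ is surjective, and $\Lambda\cap U=\Xi^{-1}(K\times M)$.
\end{definition}

The program is \emph{metrically subregular} if, for some $\kappa>0$ and all $(x,y)$ near $(\bar x,\bar y)$,
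\begin{equation}\label{eq:subreg}
\dist\bigl((x,y),\gph\Gamma\bigr)\le\kappa\dist\bigl(P(x,y),\Lambda\bigr).
\end{equation}
\emph{Robinson's constraint qualification} reads $\nabla_yP(Y)+T(\bar z;\Lambda)=Z$. By \cite[Theorem~2.87]{BS}, it gives the stronger local bound
\begin{equation}\label{eq:Robinson}
\dist\bigl(y,\Gamma(x)\bigr)\le\kappa\dist\bigl(P(x,y),\Lambda\bigr).
\end{equation}

\begin{definition}\label{def:flat}
A vector $v\in Y$ is a \emph{flat direction} if there are $t_k\downarrow0$, $u_k\to\bar u$ and $\tilde y_k\in\Gamma(x_k)$, where $x_k=\bar x+t_ku_k$, such that
\[
(\tilde y_k-\bar y)/t_k\to v,\qquad f(x_k,\tilde y_k)-V(x_k)=o(t_k).
\]
The program is \emph{$V$-flat at $\bar y$} if, for all $t_k\downarrow0$ and $u_k\to\bar u$, such $\tilde y_k$ and $v$ exist along a subsequence.
\end{definition}

When $S(\bar x)=\{\bar y\}$, this follows from the directional $V$-flatness of \cite[Definition~3.14]{MY}. For $\mu\in\{0,1\}$ and $v\in Y$, put
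\[
E_\mu(v):=\bigl\{\mu\nabla_xf+\nabla_xP^*z^*\ \big|\ \mu\nabla_yf+\nabla_yP^*z^*=0,\ z^*\in N\bigl(\bar z;\Lambda;\nabla P(\bar u,v)\bigr)\bigr\}.
\]
For smooth data, the estimates of \cite[Theorem~3.18]{MY} at $\bar y$ take the form
\begin{equation}\label{eq:MY}
\partial V(\bar x;\bar u)\subset\bigcup_{v\text{ flat}}E_1(v),\qquad
\partial^\infty V(\bar x;\bar u)\subset\bigcup_{v\text{ flat}}E_0(v).
\end{equation}
Finally, the program \emph{has rate $o(t^\theta)$} if $\dist(\bar y,S(\bar x+tu))=o(t^\theta)$ as $t\downarrow0$ and $u\to\bar u$. The rate $O(t^\theta)$ is defined in the same way.

\subsection{Error bounds for cones}

For a closed convex cone $K$ and a polyhedral cone $C$ in $\R^m$, let
\[
\omega_{K,C}(\varepsilon):=\max\{\dist(q,C\cap K)\mid q\in C,\ |q|\le1,\ \dist(q,K)\le\varepsilon\}.
\]
By compactness, $\omega_{K,C}(\varepsilon)\to0$ as $\varepsilon\downarrow0$.

\begin{definition}
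Let $0<\alpha\le1$. The cone $K$ \emph{has exponent $\alpha$} if $\omega_{K,C}(\varepsilon)=O(\varepsilon^\alpha)$ for every polyhedral cone $C$.
\end{definition}

By homogeneity, this property does not depend on the choice of norm.

\begin{lemma}\label{lem:lift}
Let $K$ have exponent $\alpha$, let $M\subset\R^l$ be a polyhedral cone, and let $A:W\to\R^m\times\R^l$ be a bounded linear operator on a Banach space. Then there is $c$ such that
\[
\dist\bigl(w,A^{-1}(K\times M)\bigr)\le c\,\|w\|^{1-\alpha}\dist(Aw,K\times M)^\alpha\qquad(w\in W).
\]
In particular, $K\times M$ has exponent $\alpha$.
\end{lemma}

\begin{proof}
Passing to a complement of $\ker A$, we may assume that $W$ is finite-dimensional. By homogeneity, let $\|w\|=1$. Write $A=(A_1,A_2)$ and $\varepsilon:=\dist(Aw,K\times M)\le\|A\|$. Hoffman's lemma \cite{Ho} gives $w'$ with $A_2w'\in M$ and $\|w-w'\|\le c\varepsilon$.

The point $A_1w'$ lies in the polyhedral cone $C:=A_1(A_2^{-1}M)$, has norm at most $c$, and is within $c\varepsilon$ of $K$. It is therefore within $c\varepsilon^\alpha$ of some $q\in C\cap K$. The system $A_1h=q$, $A_2h\in M$ is consistent, and its Hoffman constant does not depend on $q$. So it has a solution within $c\varepsilon^\alpha$ of $w'$, which proves the inequality. For the last assertion, apply it to the system $w\in K\times M$, $w\in C'$, where $C'$ is a polyhedral cone.
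\end{proof}

For $1<p<\infty$, let $L_p:=\{(\zeta_0,\zeta)\in\R\times\R^N\mid\|\zeta\|_p\le\zeta_0\}$, where $N\ge2$ is arbitrary. Thus $L_2$ is a second-order cone. The exponents below are essentially known from the work of Sturm \cite{St}, Luo and Sturm \cite{LS}, Louren\c co \cite{Lo}, and Lindstrom, Louren\c co and Pong \cite{LLP}. We repeat their facial reduction argument and Sturm's example in the form that we need.

\begin{proposition}\label{prop:exponents}
Let $K=\prod_i\mathbb S^{n_i}_+\times\prod_jL_{p_j}$ be a nonempty finite product, and put
\[
\alpha(K):=\prod_i2^{1-n_i}\prod_j\frac1{\max\{2,p_j\}}.
\]
Then $K$ has exponent $\alpha(K)$, and $\omega_{K,C}(\varepsilon)\ne o(\varepsilon^{\alpha(K)})$ for some subspace $C$.
\end{proposition}

\begin{proof}
If all blocks are half-lines, the upper bound is Hoffman's lemma, and the whole space serves as $C$. Otherwise we may discard the half-lines, by Lemma~\ref{lem:lift}.

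We prove the upper bound by induction on the dimension. Let $C$ be a polyhedral cone, and let $q\in C$, $|q|\le1$ and $\varepsilon:=\dist(q,K)$. If $C$ contains an interior point $q_0$ of $K$, then $q+c\varepsilon q_0\in C\cap K$, and we are done. Otherwise there is a nonzero $z\in K^\circ$ that is nonnegative on $C$. Choose a block $K_i$ with $z_i\neq0$, and let $K'$ be obtained from $K$ by replacing $K_i$ with its face $F:=K_i\cap\{z_i\}^\perp$. Then $C\cap K'=C\cap K$.

A point $\xi\in K$ nearest to $q$ satisfies $0\le-\langle z_i,\xi_i\rangle\le-\langle z,\xi\rangle\le c\varepsilon$. Hence $\dist(\xi_i,F)\le c\varepsilon^\beta$, where $\beta=1/2$ for a semidefinite block and $\beta=1/\max\{2,p\}$ for $L_p$. In the first case this follows from the $2\times2$ principal minors of $\xi_i$ in an eigenbasis of $z_i$. In the second, $F$ is $\{0\}$ or a ray, and we use that the $p$-norm has a modulus of convexity of power type $\max\{2,p\}$. Up to a linear isomorphism and a polyhedral factor, $K'$ is a smaller product of the same kind, and it has exponent $\alpha(K)/\beta$ by induction. Therefore $\dist(q,C\cap K)\le c(\varepsilon^\beta)^{\alpha(K)/\beta}$.

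For the lower bound, we equip each block $K_i$ with a subspace $H_i$ and two linear functionals, its \emph{input} and its \emph{output}. They will have two properties. On $H_i\cap K_i$, zero input forces zero output. For small $\varepsilon>0$, there is a point of $H_i\cap K_i$ of norm at most $c$, with input $\varepsilon$ and output comparable to $\varepsilon^{\alpha(K_i)}$.
\begin{itemize}
\item For $\mathbb S^n_+$, impose $\xi_{k+1,k+1}=\xi_{kn}$ for $1\le k\le n-2$. The input is $\xi_{11}$ and the output is $\xi_{n-1,n}$. Use the point $vv^{\mathsf T}$ with $v=(\varepsilon^{1/2},\varepsilon^{1/4},\dots,\varepsilon^{2^{1-n}},1)$.
\item For $L_p$ with $p\ge2$, the subspace is the whole space, the input is $\zeta_0-\zeta_1$ and the output is $\zeta_2$. Use boundary points with $\zeta=(1,\delta,0,\dots,0)$.
\item For $L_p$ with $p<2$, the subspace is again the whole space, the input is $\zeta_0-2^{1/p-1}(\zeta_1+\zeta_2)$ and the output is $\zeta_1-\zeta_2$. Use boundary points with $\zeta=(1+\delta,1-\delta,0,\dots,0)$.
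\end{itemize}
Let $C\subset\prod H_i$ be defined by requiring that the first input vanish and that every other input equal the preceding output. The last output then vanishes on $C\cap K$. Chaining the above points gives a bounded point of $K$ within $c\varepsilon$ of $C$ whose last output is comparable to $\varepsilon^{\alpha(K)}$. Projecting it onto $C$ and rescaling proves the lower bound. Here $\alpha(K)<1$, so the projection changes the output only by a term of lower order.
\end{proof}

\section{Subdifferentials of the Value Function below the Square-Root Rate}

Throughout this section, $K\subset\R^m$ is a closed convex cone and
\[
0<\alpha\le1,\qquad\theta:=\frac1{2+\alpha}.
\]

\subsection{Upper estimates and semismoothness}

\begin{theorem}\label{thm:positive}
Suppose that $K$ has exponent $\alpha$, and that \eqref{eq:P} is a $K$-program with rate $o(t^\theta)$.
\begin{itemize}
\item[\rm(i)] If the program is metrically subregular and $V$-flat at $\bar y$, then both estimates \eqref{eq:MY} hold.
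\item[\rm(ii)] If Robinson's constraint qualification holds, then $V'_H(\bar x;\bar u)$ exists and is finite, and $\langle x^*,\bar u\rangle\ge V'_H(\bar x;\bar u)$ for all $x^*\in\partial V(\bar x;\bar u)$.
\item[\rm(iii)] If Robinson's constraint qualification holds and $K^\circ$ also has exponent $\alpha$, then $V$ is semismooth in the direction $\bar u$.
\end{itemize}
\end{theorem}

\begin{proof}
Translate so that $\bar x=0$, $\bar y=0$ and $f(0,0)=0$. Near the origin, replace $P$ by $\Xi\circ P$ and $\Lambda$ by the cone $\Theta:=K\times M$. Since $\Xi$ is a submersion, this preserves \eqref{eq:subreg}, \eqref{eq:Robinson} and, by \eqref{eq:dirnormal}, the sets $E_\mu(v)$. Put
\[
G:=(f,P),\quad A:=\nabla_yG,\quad B:=\nabla_xG,\quad Q:=\nabla^2_{yy}G,\quad\widehat\Theta:=\R_-\times\Theta .
\]

\emph{Step 1: approximation by critical directions.}
Let $x_k=t_ku_k$ with $t_k\downarrow0$ and $u_k\to\bar u$. Choose $y_k\in S(x_k)$ with $\|y_k\|=o(t_k^\theta)$, and set $r_k:=\max\{\|y_k\|,t_k^{1/2}\}$. Then
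\begin{equation}\label{eq:rk}
t_k\le r_k^2,\qquad r_k^{2+\alpha}=o(t_k).
\end{equation}
We may assume that $|V(x_k)|\le ct_k$. In case (i), pass to a subsequence as in Definition~\ref{def:flat}. Along it,
\begin{equation}\label{eq:flatlimit}
V(x_k)/t_k\to\nabla f(\bar u,v),\qquad d:=\nabla P(\bar u,v)\in\Theta
\end{equation}
for a flat direction $v$. In the other cases, apply \eqref{eq:Robinson} at $(x_k,0)$ and at $(0,y_k)$.

Taylor's formula gives
\begin{equation}\label{eq:Taylor}
\begin{aligned}
G(x_k,y_k)&=Bx_k+Ay_k+\tfrac12Q(y_k,y_k)+O(r_k^3),\\
\nabla_yG(x_k,y_k)&=A+Q(y_k,\cdot)+O(r_k^2).
\end{aligned}
\end{equation}
Hence the point $g_k:=(0,P(x_k,y_k))\in\widehat\Theta$ satisfies $Ay_k=g_k+O(r_k^2)$. By Lemma~\ref{lem:lift}, there are $h_k\in Y$ with
\begin{equation}\label{eq:hk}
Ah_k\in\widehat\Theta,\qquad\|y_k-h_k\|\le cr_k^{1+\alpha}.
\end{equation}

\emph{Step 2: multipliers.}
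Now let $x_k$, $x_k^*$ and $\mu_k\le1$ be as in \eqref{eq:subgrad}, with weak$^*$ limit $x^*$. The point $(x_k,y_k)$ is a local minimizer over $\gph\Gamma$ of
\[
\mu_kf(x,y)-\langle x_k^*,x\rangle+2\varepsilon_k\|x-x_k\|.
\]
These functions have a common Lipschitz constant near the origin. By \eqref{eq:subreg}, the point $(x_k,y_k)$ is therefore an unconstrained local minimizer after we add $c\dist(P(x,y),\Theta)$, with $c$ independent of $k$. The first-order condition for this problem yields a bounded sequence $\hat z_k=(\mu_k,z_k^*)\in\widehat\Theta^\circ$ with
\[
\langle\hat z_k,g_k\rangle=0,\qquad\nabla_yG(x_k,y_k)^*\hat z_k=0,\qquad\|\nabla_xG(x_k,y_k)^*\hat z_k-x_k^*\|\le2\varepsilon_k .
\]
In particular, $\|A^*\hat z_k\|\le cr_k$. Along a subsequence, $\hat z_k\to\hat z=(\mu,z^*)$, where $z^*\in\Theta^\circ$, $A^*\hat z=0$ and $B^*\hat z=x^*$.

By \eqref{eq:Taylor}, the quadratic terms cancel in
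\[
2G(x_k,y_k)-\nabla_yG(x_k,y_k)y_k=2Bx_k+Ay_k+O(r_k^3).
\]
Pairing this identity with $\hat z_k$, we obtain
\begin{equation}\label{eq:Euler}
\mu_kV(x_k)-\langle\hat z_k,Bx_k\rangle=\tfrac12\langle\hat z_k,Ay_k\rangle+o(t_k).
\end{equation}
Since $\langle\hat z_k,Ah_k\rangle\le0$, it follows from \eqref{eq:rk} and \eqref{eq:hk} that
\[
\langle\hat z_k,Ay_k\rangle\le\langle A^*\hat z_k,y_k-h_k\rangle\le cr_k^{2+\alpha}=o(t_k).
\]
Consequently,
\begin{equation}\label{eq:oneside}
\limsup_{k\to\infty}\mu_kV(x_k)/t_k\le\langle x^*,\bar u\rangle .
\end{equation}

\emph{Step 3: proof of {\rm(i)}.}
By \eqref{eq:flatlimit}, \eqref{eq:oneside} and $A^*\hat z=0$,
\[
\mu\nabla f(\bar u,v)\le\langle\hat z,B\bar u+Av\rangle=\mu\nabla f(\bar u,v)+\langle z^*,d\rangle .
\]
As $z^*\in\Theta^\circ$ and $d\in\Theta$, this forces $\langle z^*,d\rangle=0$. Thus $x^*\in E_\mu(v)$ by \eqref{eq:dirnormal}.

\emph{Step 4: proof of {\rm(ii)}.}
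In view of \eqref{eq:oneside}, it remains to prove that the derivative exists. We use parabolic paths, as in \cite{GJ,BS}. Choose $t_k$ and $u_k$ so that $V(x_k)/t_k$ tends to $\nu:=\liminf_{t\downarrow0,u\to\bar u}V(tu)/t$, which is finite by Step~1. From \eqref{eq:rk}, \eqref{eq:Taylor} and \eqref{eq:hk},
\[
G(x_k,y_k)=t_kB\bar u+Ay_k+\tfrac12Q(h_k,h_k)+R_k,\qquad R_k=o(t_k).
\]
Fix $k$, and let $s\downarrow0$ and $u\to\bar u$. Then
\[
G\bigl(st_ku,\sqrt s\,h_k+s(y_k-h_k)\bigr)=s\bigl(G(x_k,y_k)-R_k\bigr)+(\sqrt s-s)Ah_k+o(s).
\]
Because $Ah_k\in\widehat\Theta$, the objective at this point is at most $s(V(x_k)+|R_k|)+o(s)$, and the constraint is violated by at most $s|R_k|+o(s)$. By \eqref{eq:Robinson},
\[
\limsup_{t\downarrow0,\,u\to\bar u}\frac{V(tu)}t\le\frac{V(x_k)+c|R_k|}{t_k},
\]
with $c$ independent of $k$. The right-hand side tends to $\nu$.

\emph{Step 5: proof of {\rm(iii)}.}
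The condition $A^*\hat z=0$ consists of finitely many linear equations. Lemma~\ref{lem:lift}, applied to $K^\circ$, therefore gives $\hat z_k'\in\widehat\Theta^\circ$ with $A^*\hat z_k'=0$ and $|\hat z_k-\hat z_k'|\le cr_k^\alpha$. Since $\langle\hat z_k,g_k\rangle=0$ and $\langle\hat z_k',g_k\rangle\le0$,
\[
\langle\hat z_k,Ay_k\rangle=\langle\hat z_k-\hat z_k',Ay_k-g_k\rangle-\langle\hat z_k',g_k\rangle\ge-cr_k^{2+\alpha}.
\]
So the right-hand side of \eqref{eq:Euler} is $o(t_k)$. For $\mu_k\equiv1$, this gives $\langle x^*,\bar u\rangle=V'_H(0;\bar u)$.
\end{proof}

\subsection{Quadratic programs on \texorpdfstring{$\ell^2$}{l2}}

The term $r^{2+\alpha}$ entered the preceding proof as an error. To show that it really occurs, we build one finite-dimensional program for each of a sequence of scales $r_n$, and then glue these programs together. We begin with the gluing.

Let $C_0\subset\R^m$ be a polyhedral cone, let $R\ge1$, and consider the compact set
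\[
\Delta:=\{(s,\xi,q)\in[0,1]\times K\times C_0\mid|\xi|\le2s,\ |q|\le Rs\}.
\]
For $x\in\R$ and $\lambda\in\R^N$, let $\Phi(x,s,\xi,q,\lambda)$ be a maximum of finitely many polynomials of degree at most three. We assume that these have no constant terms, that their linear terms involve only $x$, $\xi$ and $q$, and that their cubic terms are divisible by $s^2$. We also assume that
\begin{equation}\label{eq:Lip}
|\Phi(x,s,\xi,q,\lambda)-\Phi(x,s,\xi,q,\lambda')|\le s|\lambda-\lambda'|_1\qquad\text{for }(s,\xi,q)\in\Delta .
\end{equation}
Let $d_1,d_2,\dots,d_\infty\in\R^N$ satisfy
\begin{equation}\label{eq:fast}
|d_n-d_\infty|_1\le4^{-n}/8 .
\end{equation}
Every convergent sequence has a subsequence with this property. Define
\[
V_n(x):=\min_{(s,\xi,q)\in\Delta}\Phi(x,s,\xi,q,sd_n).
\]

Put $\delta_n:=2^{-n}$, $\delta_\infty:=0$ and $R_0:=1+\sup_n|d_n|_1$. For $w\in\ell^2$, let $M_j(w):=\sum_k\delta_k^jw_k^2$, and set
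\begin{align*}
\Pi_0&:=|M_0(w)-s^2|+2|M_1(w)-s\sigma|+|M_2(w)-\sigma^2|,\\
\Pi&:=\Bigl|\sum_kw_k^2d_k-s\lambda\Bigr|_1+(4+R_0)\Pi_0 .
\end{align*}
The decision variable is $y=(\tau,s,\sigma,\rho,\xi,q,\lambda,w)$, where $\tau,s,\sigma,\rho$ are scalars. Its space is isomorphic to $\ell^2$. The glued program is
\begin{equation}\label{eq:glued}
\begin{aligned}
\min\ \tau\quad\text{s.t.}\quad&(s,\xi,q)\in\Delta,\quad0\le\sigma\le s,\quad|\lambda|\le R_0s,\\
&\rho=s^2,\quad\Phi+2\Pi\le\tau .
\end{aligned}
\end{equation}
Since $\Phi+2\Pi$ is a maximum of finitely many polynomials, the last constraint is a finite system of inequalities. We write $\rho$ for $s^2$ in their cubic terms, so that all data have degree at most two.

\begin{proposition}\label{prop:glue}
The constraint set of \eqref{eq:glued} is the product of $K$ and a polyhedral cone. At $(x,y)=(0,0)$, the constraints have the form required in Definition~\ref{def:Kprogram} and satisfy Robinson's constraint qualification. The value function is
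\[
V=\inf_{n\in\mathbb N}V_n ,
\]
and $S(x)\ne\emptyset$ whenever this infimum is attained. If $y\in S(x)$, then $\|y\|\le c(s+|V(x)|)$. If moreover $s>0$, then for some $n\in\mathbb N$ the vector $w$ is supported on the $n$th coordinate, $V_n(x)=V(x)$, and $(s,\xi,q)$ is a minimizer in the definition of $V_n(x)$.
\end{proposition}

\begin{proof}
At the origin, all components of $P$ vanish except the one for the inactive constraint $s\le1$. So $\Xi$ can be taken to be a coordinate projection. The constraints $\xi\in K$, $q\in C_0$ and $\rho=s^2$ linearize to the independent coordinates $\xi$, $q$ and $\rho$. The direction with $\tau=s=1$, $\sigma=1/2$ and all other components zero annihilates these coordinates and strictly decreases every active inequality. This gives Robinson's constraint qualification.

Given $n$ and $(s,\xi,q)\in\Delta$, take $w$ to be $s$ times the $n$th unit vector, $\sigma=\delta_ns$ and $\lambda=sd_n$. Then $\Pi=0$, and hence $V\le V_n$.

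Conversely, let $y$ be feasible with $s>0$, and put $a:=\sigma/s\in[0,1]$. Then
\begin{equation}\label{eq:variance}
\sum_k(\delta_k-a)^2w_k^2=(M_2-\sigma^2)-2a(M_1-s\sigma)+a^2(M_0-s^2)\le\Pi_0 .
\end{equation}
Choose $n\in\mathbb N\cup\{\infty\}$ so that $\delta_n$ is nearest to $a$. By \eqref{eq:fast},
\[
|d_k-d_n|_1\le(\delta_k-\delta_n)^2\le4(\delta_k-a)^2\qquad\text{for all }k.
\]
Therefore
\[
s|\lambda-sd_n|_1\le\Bigl|s\lambda-\sum_kw_k^2d_k\Bigr|_1+\sum_kw_k^2|d_k-d_n|_1+R_0|M_0-s^2|\le\Pi ,
\]
and \eqref{eq:Lip} yields
\[
\tau\ge\Phi(x,s,\xi,q,sd_n)+\Pi\ge\inf_{k\in\mathbb N}V_k(x)+\Pi .
\]
For $n=\infty$ we have used that $V_k\to V_\infty$, which also follows from \eqref{eq:Lip}. If $s=0$, then $\lambda=0$, and the same inequalities hold for any $n$.

This proves the formula for $V$, and shows that $\Pi=0$ at every solution. In particular $\|w\|=s$, which gives the bound on $\|y\|$. If $s>0$, then \eqref{eq:variance} shows that $w$ has exactly one nonzero coordinate $w_n$. Then $\lambda=sd_n$, and the remaining assertions follow.
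\end{proof}

\begin{definition}
A $K$-program is a \emph{quadratic model} if it has the following properties.
\begin{itemize}
\item $X=\R$, $Y=\ell^2$ and $(\bar x,\bar y,\bar u)=(0,0,1)$.
\item $f$ is linear, $P$ is a continuous polynomial of degree at most two, and $\Lambda$ is the product of $K$ and a polyhedral cone.
\item Robinson's constraint qualification holds, and $V$ is Lipschitz on $\R$.
\item $S(0)=\{0\}$, every $S(x)$ is nonempty, and $\bigcup_{|x|\le1}S(x)$ is relatively compact in norm.
\end{itemize}
\end{definition}

\begin{theorem}\label{thm:negative}
Let $C\subset\R^m$ be a polyhedral cone.
\begin{itemize}
\item[\rm(i)] Suppose that $\omega_{K,C}(\varepsilon)\ne o(\varepsilon^\alpha)$. Let $\gamma:(0,\infty)\to(0,\infty)$ be nondecreasing, with $\gamma(t)=o(t)$ as $t\downarrow0$. Then there is a quadratic model such that
\[
0\in\Gamma(t)\quad\text{and}\quad0\le f(t,0)-V(t)\le\gamma(t)\qquad(t>0),
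\]
but
\[
\bigcup_{v\in Y}E_1(v)\subset\{0\},\qquad\partial V(0;1)\cap[-1,-\tfrac18]\ne\emptyset .
\]
\item[\rm(ii)] Suppose that $\omega_{K^\circ,C}(\varepsilon)\ne o(\varepsilon^\alpha)$. Then there is a quadratic model with
\[
V'_H(0;1)=-\tfrac12,\qquad-\tfrac13\in\partial V(0;1).
\]
\end{itemize}
In both models, $\sup_{y\in S(t)}\|y\|=O(t^\theta)$. If the modulus $\omega$ in question is not $O(\varepsilon^\alpha)$, the model can be chosen so that this supremum is $o(t^\theta)$.
\end{theorem}

\begin{proof}
\emph{Step 1: choice of scales.}
Let $K'=K$ in case (i) and $K'=K^\circ$ in case (ii). For $\ell\in(C\cap K')^\circ$ with $|\ell|_1\le1$, define
\[
h_\ell(\varepsilon):=\max\{\langle\ell,q\rangle\mid q\in C,\ |q|\le1,\ \dist(q,K')\le\varepsilon\}.
\]
Each $h_\ell$ is concave and nondecreasing, with values in $[0,1]$ and $h_\ell(0+)=h_\ell(0)=0$. The dual formula for the distance to a cone gives $\omega_{K',C}=\max_\ell h_\ell$.

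If $h_\ell(2r)-h_\ell(r)\le\beta r^\alpha$ for all $\ell$ and all small $r$, then summation over dyadic scales gives $\omega_{K',C}(\varepsilon)\le\beta\varepsilon^\alpha/(2^\alpha-1)$ for small $\varepsilon$. Hence there are $\ell_n$ and $r_n\downarrow0$ for which the quantities
\[
h_n:=h_{\ell_n},\quad a_n:=h_n(r_n),\quad b_n:=h_n(2r_n)-a_n,\quad\beta_n:=b_n/r_n^\alpha
\]
satisfy $\inf_n\beta_n>0$. If $\omega_{K',C}(\varepsilon)\ne O(\varepsilon^\alpha)$, we can even arrange that $\beta_n\to\infty$. Put $t_n:=b_nr_n^2$. Passing to a subsequence, we assume that $(\ell_n,a_n,b_n)$ converges, $r_n\le1/2$ and $t_{n+1}<t_n/8$. By concavity,
\begin{equation}\label{eq:chord}
h_n(s)-a_n\ge b_n(s/r_n-1)\qquad(r_n\le s\le2r_n).
\end{equation}
With $c_0:=\frac12\inf_n\beta_n$, we also have $c_0s^3\le b_ns^2$ for $0\le s\le2r_n$.

\emph{Step 2: the common part of the two models.}
Write $\lambda=(\lambda_0,\lambda_1,\dots,\lambda_4)\in\R^m\times\R^4$. We apply Proposition~\ref{prop:glue} with
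\[
\Phi=\max\{\Phi_0(s,\xi,q,\lambda),\ s\lambda_2-x,\ c_0s^3-x\},\qquad d_n=(\ell_n,a_n,b_n,\ast,\ast).
\]
The function $\Phi_0$ and the last two entries of $d_n$ are specified below. In both cases $d_n$ converges, and all requirements on the sequences are inherited by subsequences. So we may assume \eqref{eq:fast}.

Let $\varphi_n(s)$ be the minimum of $\Phi_0(s,\xi,q,sd_n)$ over those $(\xi,q)$ with $(s,\xi,q)\in\Delta$. Then $\varphi_n(0)=0$ and
\begin{equation}\label{eq:Vn}
V_n(x)=\min_{0\le s\le1}\max\{\varphi_n(s),\ b_ns^2-x,\ c_0s^3-x\}.
\end{equation}
The functions $V_n$ and $V$ are $1$-Lipschitz. For $x\le0$, we have $V(x)=-x$, and this value is attained only with $s=0$. In particular, $S(0)=\{0\}$. In each case we shall verify:
\begin{itemize}
\item[(a)] $\varphi_n\ge-4t_n$ on $[0,1]$, and $\varphi_n(s)\ge0$ for $s\ge2r_n$;
\item[(b)] $V(x)<0$ for $x>0$, and any index $n$ with $V_n(x)=V(x)$ tends to infinity as $x\downarrow0$.
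\end{itemize}
These two facts imply that $\inf_nV_n(x)$ is attained for $x>0$. A solution with index $n$ satisfies $0<s<2r_n$ and $b_ns^2<x$, and so
\[
s^{2+\alpha}\le(2r_n)^\alpha x/b_n\le2x/\beta_n .
\]
Since $|V(x)|\le x$, this proves both assertions about the rate. For $|x|\le1$, the solutions with index $n$ lie in a finite-dimensional space, with $|\tau|\le1$ and all other components of size $O(r_n)$. Hence their union over $n$ is relatively compact, and the program is a quadratic model.

\emph{Step 3: the model for {\rm(i)}.}
Choose $\varepsilon_n>0$ with
\[
\varepsilon_n\le\min\{t_n/2,\ \gamma(t_n)/2,\ r_n^4\},\qquad\varepsilon_{n+1}\le\varepsilon_n/4,
\]
and put $\eta_n:=\varepsilon_n/r_n^3$. Take $C_0=C$, $R=1$, $d_n=(\ell_n,a_n,b_n,\eta_n,2\eta_nr_n)$ and
\[
\Phi_0:=\max\bigl\{s\lambda_1-\langle\lambda_0,q\rangle+(|q-\xi|-s^2)_+,\ \ s^2\lambda_3-s\lambda_4\bigr\}.
\]
Condition \eqref{eq:Lip} holds because $|q|\le s\le1$. We claim that
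\begin{equation}\label{eq:phi1}
\varphi_n(s)=s^2\max\{a_n-h_n(s),\ \eta_n(s-2r_n)\}.
\end{equation}
Let $s>0$ and $\varepsilon:=|q-\xi|/s$. At $\lambda=sd_n$, the first entry of $\Phi_0$ is at least
\[
s^2(a_n-h_n(\varepsilon))+s(\varepsilon-s)_+ .
\]
Concavity and $0\le h_n\le1$ give $h_n(\varepsilon)-h_n(s)\le(\varepsilon-s)_+/s$, so this is at least $s^2(a_n-h_n(s))$. Equality holds when $q/s$ attains $h_n(s)$ and $\xi$ is a point of $K$ nearest to $q$; in that case $|\xi|\le2s$. The second entry does not depend on $(\xi,q)$. This proves \eqref{eq:phi1}.

By \eqref{eq:phi1}, we have $\varphi_n\ge-2\varepsilon_n$, and $\varphi_n(s)<0$ only if $r_n<s<2r_n$. For such $s$ we have $b_ns^2>t_n$. Therefore
\begin{equation}\label{eq:Vn1}
V_n\ge-2\varepsilon_n\ \text{ on }\R,\qquad V_n=0\ \text{ on }[0,t_n].
\end{equation}
Next take $s=(1+\zeta)r_n$ with $\zeta:=\varepsilon_n/t_n\le1/2$. By \eqref{eq:chord}, $s^2(a_n-h_n(s))\le-\varepsilon_n$. Moreover,
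\[
\eta_ns^2(s-2r_n)=-\varepsilon_n(1+\zeta)^2(1-\zeta)\le-\varepsilon_n,\qquad c_0s^3\le b_ns^2\le t_n+3\varepsilon_n .
\]
Hence
\begin{equation}\label{eq:Vn2}
V_n(x)\le-\varepsilon_n\qquad(x\ge t_n+4\varepsilon_n).
\end{equation}
Properties (a) and (b) follow. For $x>0$, the origin is feasible with $f(x,0)=0$, and \eqref{eq:Vn1} gives
\[
0\le-V(x)\le\sup\{2\varepsilon_n\mid t_n<x\}\le\gamma(x).
\]

By \eqref{eq:Vn1} and \eqref{eq:Vn2},
\[
V(t_n)\ge-2\varepsilon_{n+1}\ge-\varepsilon_n/2,\qquad V(t_n+4\varepsilon_n)\le-\varepsilon_n .
\]
So the Lipschitz function $V$ has a derivative in $[-1,-1/8]$ at some point of $(t_n,t_n+4\varepsilon_n)$. Any cluster point of these derivatives belongs to $\partial V(0;1)$.

Finally, let $v\in Y$ and $z^*\in N(\bar z;\Lambda;\nabla P(1,v))$. Then $\nabla P(1,v)$ is tangent to $\Lambda$. The inequalities arising from the entry $s^2\lambda_3-s\lambda_4$ linearize to $-v_\tau\le0$. Every inequality that contains $x$ has linearization $-1-v_\tau<0$. By \eqref{eq:dirnormal}, the corresponding components of $z^*$ vanish. Thus $\nabla_xP^*z^*=0$, and $E_1(v)\subset\{0\}$.

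\emph{Step 4: the model for {\rm(ii)}.}
Let $\kappa_n\in[1/2,1)$ increase strictly to $1$. Take $C_0=C^\circ$, $R=3$, $d_n=(\ell_n,a_n,b_n,\kappa_nb_n,0)$ and
\[
\Phi_0:=\bigl(|s\lambda_0-q-\xi|_1+|s\xi|_1-s\lambda_1\bigr)_+-s\lambda_3 .
\]
Again \eqref{eq:Lip} holds. For $s>0$, the number $h_n(s)$ is the value at $\ell_n$ of the support function of an intersection of three convex sets. These are $C$, the unit ball, and the closed $s$-neighborhood of $K^\circ$. Their relative interiors meet, so this support function is the exact infimal convolution of the three support functions \cite[Corollary~16.4.1]{Ro}. After scaling by $s^2$, this says that
\[
s^2h_n(s)=\min\{|s^2\ell_n-q-\xi|_1+s|\xi|_1\mid q\in C^\circ,\ \xi\in K\}.
\]
The minimum is at most $s^2$, so a minimizer has $|\xi|_1\le s$ and $|q|_1\le3s$ when $s\le1$. Therefore
\[
\varphi_n(s)=s^2\bigl((h_n(s)-a_n)_+-\kappa_nb_n\bigr).
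\]
This is positive for $s\ge2r_n$. It is always at least $-\kappa_nb_ns^2$, with equality for $s\le r_n$. This proves (a).

Put $\nu_n:=\kappa_n/(1+\kappa_n)$ and $x_n:=(1+\kappa_n)t_n$. Averaging the first two entries of \eqref{eq:Vn} with weights $1$ and $\kappa_n$ gives $V_n(x)\ge-\nu_nx$. Equality holds for $0\le x\le x_n$, by taking $b_ns^2=x/(1+\kappa_n)$. Since $\nu_n$ increases strictly to $1/2$, we obtain (b) and $V'_H(0;1)=-1/2$.

We have $V_n(x_n)=-\nu_nx_n=-\kappa_nt_n\le-t_n/2$. For $k<n$, we have $V_k(x_n)\ge-\nu_{n-1}x_n$. For $k>n$, we have $V_k(x_n)\ge-4t_{n+1}>-t_n/2$. Thus $V=V_n<0$ near $x_n$, and there only values $s<2r_n$ matter in \eqref{eq:Vn}.

For such $s$, put $\chi:=b_ns^2$. By \eqref{eq:chord} and the inequality $\zeta^2(\zeta-1)\ge(\zeta^2-1)/2$ for $\zeta\ge1$, we have $s^2(h_n(s)-a_n)_+\ge(\chi-t_n)/2$. With $\kappa_n':=\kappa_n-1/2\ge0$, it follows that
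\begin{align*}
\varphi_n(s)&\ge-\kappa_nt_n-\kappa_n'(\chi-t_n),\\
b_ns^2-x&=-\kappa_nt_n+(\chi-t_n)-(x-x_n).
\end{align*}
Averaging with weights $1$ and $\kappa_n'$, we conclude that
\[
V(x)\ge V(x_n)-\frac{\kappa_n'}{1+\kappa_n'}(x-x_n)\qquad\text{for }x\text{ near }x_n .
\]
So $-\kappa_n'/(1+\kappa_n')$ is a Fr\'echet subgradient of $V$ at $x_n$. These subgradients converge to $-1/3$.
\end{proof}

\subsection{The exact thresholds}

The model of Theorem~\ref{thm:negative}(i) is metrically subregular, and it is $V$-flat at $\bar y$ with $\tilde y_k=0$ and $v=0$. It violates the first estimate in \eqref{eq:MY}. It is not semismooth either, because $V'_H(0;1)=0$. The model of Theorem~\ref{thm:negative}(ii) is also not semismooth. Combining these observations with Theorem~\ref{thm:positive} proves the next two theorems.

\begin{theorem}\label{thm:main1}
The following assertions are equivalent.
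\begin{itemize}
\item[\rm(a)] $K$ has exponent $\alpha$.
\item[\rm(b)] Both estimates \eqref{eq:MY} hold for every $K$-program that is metrically subregular, is $V$-flat at $\bar y$ and has rate $o(t^\theta)$.
\item[\rm(c)] The first estimate in \eqref{eq:MY} holds for every quadratic model that is $V$-flat at $\bar y$ and has rate $o(t^\theta)$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:main2}
The following assertions are equivalent.
\begin{itemize}
\item[\rm(a)] Both $K$ and $K^\circ$ have exponent $\alpha$.
\item[\rm(b)] $V$ is semismooth in the direction $\bar u$ for every $K$-program that satisfies Robinson's constraint qualification and has rate $o(t^\theta)$.
\item[\rm(c)] $V$ is semismooth in the direction $\bar u$ for every quadratic model with rate $o(t^\theta)$.
\end{itemize}
\end{theorem}

For the standard cones, the reference point need not be the vertex, and the endpoint can be decided as well.

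\begin{corollary}\label{cor:table}
Fix $n_1,\dots,n_k\ge1$ and $j\ge0$. Consider the programs \eqref{eq:P} with $C^{2,1}$ data in which $\Lambda$ is the product of $\mathbb S^{n_1}_+,\dots,\mathbb S^{n_k}_+$, of $j$ second-order cones of dimension at least three, and of an arbitrary polyhedron. Put
\[
d:=j+\sum_{i=1}^k(n_i-1),\qquad\theta_d:=\frac{2^d}{2^{d+1}+1}.
\]
\begin{itemize}
\item[\rm(i)] Suppose that the program has rate $o(t^{\theta_d})$. Then metric subregularity and $V$-flatness at $\bar y$ imply \eqref{eq:MY}. Robinson's constraint qualification implies that $V$ is semismooth in the direction $\bar u$.
\item[\rm(ii)] This class contains a quadratic model that is $V$-flat at $\bar y$ and has rate $O(t^{\theta_d})$, for which the first estimate in \eqref{eq:MY} fails and $V$ is not semismooth in the direction $\bar u$.
\end{itemize}
\end{corollary}

\begin{proof}
At each of its points, $\mathbb S^n_+$ is $C^\infty$-reducible to $\mathbb S^{n'}_+$ for some $n'\le n$, and a polyhedron is reducible to its tangent cone \cite[Examples~3.139 and 3.140]{BS}. Away from its vertex, a second-order cone is locally a smooth half-space or the whole space. So every program of the class is a $K$-program for a cone $K$ that, together with its polar, has exponent $2^{-d}$ by Proposition~\ref{prop:exponents}. Since $\theta_d=1/(2+2^{-d})$, part (i) follows from Theorem~\ref{thm:positive}.

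For (ii), apply Proposition~\ref{prop:exponents} and Theorem~\ref{thm:negative}(i) to the product of the given cones. If there are none, use $K=\R_+$.
\end{proof}

For nonlinear programs, the exponent $1/3$ is also the threshold for the mere existence of the directional derivative.

\begin{example}\label{ex:NLP}
Take $K=\R_-$, $C=\R$, $\ell_n=1$ and $\alpha=1$ in the proof of Theorem~\ref{thm:negative}(i). Then $h_n(s)=s$ on $[0,1]$, so $a_n=b_n=r_n$ and $t_n=r_n^3$. Let $r_{n+1}/r_n\to0$, and this time choose $\varepsilon_n=t_n/2$. Then $\eta_n=1/2$, and $d_n$ still converges. The bounds \eqref{eq:Vn1} and \eqref{eq:Vn2} used only $\varepsilon_n\le t_n/2$, so they remain valid. We obtain a quadratic model with polyhedral $\Lambda$ and rate $O(t^{1/3})$ in which
\[
-t_{n+1}\le V(t_n)\le0,\qquad V(3t_n)\le-t_n/2 .
\]
Thus $V(t)/t$ has no limit as $t\downarrow0$, whereas Theorem~\ref{thm:positive}(ii) gives a limit under the rate $o(t^{1/3})$.

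This model even has cubic growth. Indeed, a point $y\in\Gamma(0)$ satisfies $\tau\ge c_0s^3+2\Pi$ and $\|w\|^2\le s^2+\Pi$. Hence $f(0,y)\ge c\|y\|^3$ for all such $y$ near the origin.
\end{example}

The thresholds in Theorems~\ref{thm:main1} and~\ref{thm:main2} can differ.

\begin{example}
Let $K=L_p$ with $1<p<2$, and let $p'>2$ be the conjugate exponent, so that $K^\circ=-L_{p'}$. By Proposition~\ref{prop:exponents}, the best exponents of $K$ and $K^\circ$ are $1/2$ and $1/p'$. For $K$-programs, the threshold for \eqref{eq:MY} is therefore $2/5$, while the threshold for semismoothness is $p'/(2p'+1)>2/5$. In particular, under Robinson's constraint qualification, a rate strictly between the two thresholds guarantees directional differentiability of $V$ but not semismoothness.
\end{example}

\begin{remark}
The model of Theorem~\ref{thm:negative}(i) satisfies every hypothesis of \cite[Theorem~3.18]{MY}. Relative compactness of the solutions gives directional restricted inf-compactness. Smoothness and $\dim Z<\infty$ give the requirements on $P$. Robinson's constraint qualification gives metric subregularity in all directions. Nevertheless the estimate for $\partial V$ fails, even when $v$ is allowed to range over all of $Y$.

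The proof in \cite{MY} applies a variational principle at a nearly optimal point. But the subgradient inequality at $x_k$ is available only on a neighborhood of $x_k$, and nothing relates the radius of that neighborhood to the flatness error. Theorem~\ref{thm:positive}(i) restores the conclusion for smooth cone reducible programs. It does so at the price of the rate $o(t^\theta)$ and of nondirectional metric subregularity.
\end{remark}

\begin{remark}
For semialgebraic $K$, counterexamples with polynomial data require an infinite-dimensional decision space. If $X$ and $Y$ are finite-dimensional and the data are semialgebraic, then $V$ is semialgebraic. It is then semismooth wherever it is locally Lipschitz \cite{BDL}, whatever the rate of the solutions. On $\ell^2$, by contrast, Theorems~\ref{thm:main1} and~\ref{thm:main2} show that quadratic data have the same thresholds as arbitrary $C^{2,1}$ data.

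We have not shown that $\theta$ is the threshold for the singular estimate alone, since all our models have a Lipschitz value function. For directional differentiability alone, we have proved sharpness only in the polyhedral case of Example~\ref{ex:NLP}.
\end{remark}

\end{document}
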